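# Reliability of the posterior variance in tapered Kalman filter variants

Claude

*Autonomous unpublished manuscript*

## Abstract

A tapered Kalman filter reports an analysis variance computed from a covariance matrix that has been altered on purpose. We ask by what factor its actual mean squared error at a site can exceed that report. We consider one update with point observations and uncorrelated observation errors, and assume nothing about the forecast covariance. For an infinite ensemble, the worst-case factor is shown to equal the value of a semidefinite program that involves only the taper. The factor is exactly one for the exponential taper in up to three dimensions, and exceeds one for every continuous, compactly supported taper function. For an integrable taper function, it is bounded over all sets of sites only if the logarithm of the spectral density is uniformly continuous. It is therefore unbounded for the Gaussian taper and for the Gaspari–Cohn taper in three dimensions, although it is bounded for the latter in one and two. For tapers satisfying a spectral regularity condition, a Gaussian ensemble of size $n\ge 2m+8$ raises the expected factor by at most a constant times $\sqrt{m/n}$, whatever the system dimension. Here $m$ is the largest number of sites within one taper length of a point. On regular grids, a bounded factor requires $n$ of order at least $m$.

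## 1. Introduction

Ensemble Kalman filters (enKf) for large geophysical systems work with samples that are far smaller than the state dimension. The usual remedy for the resulting noise is to multiply the sample covariance, entry by entry, by a correlation matrix called a taper [11,12]. The filter then returns an estimate and an error variance, and both are computed as if the tapered matrix were the truth.

Furrer and Bengtsson [7] showed that sampling variability makes the total posterior variance of the untapered filter too small on average. They also compared exponential and Gaspari–Cohn tapers, and found that the form of the taper has little effect on the mean squared error (MSE) of the covariance estimates. These findings suggest a further question: *for which tapers can the reported variance be trusted, whatever the forecast covariance and wherever the observations are taken?* Tapering discards information, so one might expect the report to be cautious. We show that this is true for some common tapers and fails by an unbounded factor for others.

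The closest earlier results place structure on the covariance. For kriging, Furrer, Genton and Nychka [8] compare actual and reported MSEs for Matérn fields under infill asymptotics; see [6,17] for extensions. Tong [18] shows that the ensemble covariance of a domain-localized enKf dominates its error, provided that the forecast covariance keeps a localized structure and the ensemble grows logarithmically with the dimension. Accuracy bounds for localized filters are given in [2] under sparsity and in [4] under weak spatial coupling. Covariance intersection [13] guards against unknown correlations by dominating the true covariance in the matrix order, which a tapered matrix generally does not do.

Our results concern the reliability of the reported variance in one update, and not the distance to the optimal filter. They are non-asymptotic and hold for all covariance matrices, and the formula for the worst case is exact. The proofs use weighted energy identities of the kind familiar from Agmon's estimates [1] and Maz'ya's weighted positivity [15], together with semidefinite duality.

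Section 2 defines the worst-case factor and computes it. Section 3 identifies the tapers for which it equals one, and Section 4 examines when it stays bounded over all sets of sites. Finite ensembles and covariance inflation are treated in Section 5. Section 6 contains a discussion, and all proofs are collected in the Appendix.

## 2. Background and problem formulation

### 2.1. The tapered update

The state has $q$ components, called sites, and forecast error covariance $\mathbf P\succeq0$. The data are $y=\mathbf Hx+e$, where $e$ has covariance $\mathbf R$ and is independent of the forecast error. We call $(\mathbf H,\mathbf R)$ a *network* if every row of $\mathbf H$ is a coordinate vector and $\mathbf R$ is diagonal and positive definite.

A *taper* is a positive semidefinite matrix $\mathbf C=(c_{ij})$ with unit diagonal. A filter that uses a matrix $\mathbf B\succeq 0$ in place of $\mathbf P$ has gain $\mathbf K=\mathbf{BH}'(\mathbf{HBH}'+\mathbf R)^{-1}$. At a site $o$, its reported variance and actual MSE are

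$$
V=\big((\mathbf I-\mathbf{KH})\mathbf B\big)_{oo},\qquad
T=\big((\mathbf I-\mathbf{KH})\mathbf P(\mathbf I-\mathbf{KH})'+\mathbf{KRK}'\big)_{oo}. \tag{1}
$$

Thus $V$ is a diagonal entry of the propagated analysis covariance of [7]. Until Section 5 we take $\mathbf B=\mathbf C\circ\mathbf P$, where $\circ$ is the Schur product. This corresponds to an infinite ensemble.

The *overconfidence factor* $\kappa_o(\mathbf C)$ is the smallest $\kappa\in[1,\infty]$ such that $T\le\kappa V$ for every $\mathbf P$ and every network. The taper is *conservative at $o$* if $\kappa_o(\mathbf C)=1$.

### 2.2. Motivating example

Take three equally spaced sites and $\mathbf P=\mathbf{11}'$, where $\mathbf 1$ is the vector of ones. Sites 2 and 3 are observed with negligible error, and $o=1$. Let $c_{12}=c_{23}=b\in(0,1)$.

The exponential taper has $c_{13}=b^2$. It gives $V=1-b^2$ and $T=(1-b)^2$, so that $T<V$. A compactly supported taper with $c_{13}=0$ requires $b\le1/\sqrt2$, and gives

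$$
V=\frac{1-2b^2}{1-b^2},\qquad T=\frac1{(1+b)^2}.
$$

The ratio $T/V$ is $9/5$ at $b=2/3$ and diverges as $b\to1/\sqrt2$. No sampling error is involved.

### 2.3. General case

For $a\in\mathbb R^q$, let $\mathbf C_a$ be the matrix with entries $c_{ij}(a_i+a_j)/2$. We call $u\in\mathbb R^q$ a *certificate* if

$$
\mathbf C_u\succeq uu'. \tag{2}
$$

The diagonal of (2) gives $0\le u_i\le1$, so the certificates form a compact set.

**Proposition 1.** *For every taper and every site,*

$$
1/\kappa_o(\mathbf C)=\max\{u_o:\ u\text{ is a certificate}\}.
$$

The upper bound on $\kappa_o$ comes from weighting the Kalman equations by $1/u$. The lower bound turns a solution of the dual program into a covariance matrix and a network. By a Schur complement, (2) is a linear matrix inequality in $u$, so the factor can be computed before any data are seen.

The restriction to networks matters. If $\mathbf C\succ0$ and arbitrary $\mathbf H$ and $\mathbf R$ are allowed, the worst-case factor is $\mathbf 1'\mathbf C^{-1}\mathbf 1$, the magnitude of $\mathbf C$ in the sense of [14]. Indeed, $\mathbf P\preceq(\mathbf 1'\mathbf C^{-1}\mathbf 1)\,\mathbf C\circ\mathbf P$ gives the upper bound. Conversely, take $\mathbf P=\mathbf{11}'$ and observe all differences $x_i-x_o$ with error variance tending to zero. Then $T\ge1$ and $V\to1/(\mathbf 1'\mathbf C^{-1}\mathbf 1)$. For a fixed taper length, the magnitude typically grows like the volume of the domain.

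## 3. Conservative tapers

Only one vector with $u_o=1$ can be a certificate, and this leads to an explicit criterion.

**Proposition 2.** *A taper is conservative at $o$ if and only if*

$$
\mathbf D\mathbf C\mathbf D\preceq\mathbf C,\qquad\text{where }\mathbf D=\operatorname{diag}(1-c_{io}). \tag{3}
$$

A *taper function* is a real, continuous, positive definite function $c$ on $\mathbb R^d$ with $c(0)=1$. At locations $s_1,\dots,s_q$ it gives the taper $c_{ij}=c((s_i-s_j)/L)$, where $L$ is the taper length. Let $\kappa(c)$ be the supremum of $\kappa_o(\mathbf C)$ over all finite sets of sites and all $o$. This does not depend on $L$.

**Corollary 3.** (a) *If $(g_{ij})$ is conditionally negative definite with zero diagonal, then $c_{ij}=1/(1+g_{ij})$ is conservative at every site. In particular, $\kappa(c)=1$ for $c(h)=1/(1+|h|^\alpha)$, $0<\alpha\le2$, in every dimension.*

(b) *If $c_{oi}c_{ij}\ne0$ and $c_{oj}=0$ for some $i,j$, then $\kappa_o(\mathbf C)>1$. In particular, $\kappa(c)>1$ for every compactly supported taper function.*

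The tapers in (a) have heavy tails. The next result shows that rapid decay is also possible.

**Proposition 4.** *The exponential taper $c(h)=e^{-|h|}$ has $\kappa(c)=1$ in dimensions $d\le3$. In dimensions $d\ge6$ it has $\kappa(c)>1$.*

For $d=3$, condition (3) says that multiplication by $1-e^{-|s|}$ is a contraction of a Sobolev space. This follows from an exact sum-of-squares identity (Lemma 12).

The sites in Proposition 4 are arbitrary points of $\mathbb R^3$. The result therefore covers anisotropic scalings, deformations of space and chordal distance on the sphere. It includes the exponential taper on a transect studied in [7].

## 4. Bounded and unbounded overconfidence

### 4.1. A spectral criterion

For an integrable taper function, let $\hat c(\omega)=\int c(h)e^{-i\omega\cdot h}\,dh$ be its spectral density. Put $\ell=\lfloor d/2\rfloor+1$. We call $c$ *regular* if it is integrable, $\hat c\in C^\ell$, and there are constants $b,\nu>0$ such that

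$$
\hat c(\omega)\ge b^{-1}(1+|\omega|)^{-\nu},\qquad |\partial^\alpha\hat c(\omega)|\le b\,\hat c(\omega)\quad(|\alpha|\le\ell). \tag{4}
$$

**Proposition 5.** *Let $c$ be an integrable taper function on $\mathbb R^d$.*

(a) *If $\kappa(c)<\infty$, then $\hat c$ is positive everywhere and $\log\hat c$ is uniformly continuous.*

(b) *If $c$ is regular, then $\kappa(c)<\infty$.*

Part (a) is obtained by taking the Fourier transform of (2). Its conclusion resembles Stein's spectral condition for the screening effect [16], but it concerns the taper and not the field.

The two parts match for compactly supported tapers whose spectra follow a power law on average. We write $\asymp$ for two-sided bounds with constants independent of $\omega$.

**Corollary 6.** (a) *Let $c$ have compact support, and suppose that $\int_{|\eta-\omega|\le r}\hat c(\eta)\,d\eta\asymp(1+|\omega|)^{-\nu}$ for some $r,\nu>0$. Then $\kappa(c)<\infty$ if and only if $\hat c(\omega)\asymp(1+|\omega|)^{-\nu}$, and in that case $c$ is regular.*

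(b) *The following tapers are regular, so that $\kappa(c)<\infty$: the Matérn tapers, including the exponential, in every dimension; the Wendland tapers $\phi_{d,k}$ on $\mathbb R^d$ with $k\ge1$; and the Gaspari–Cohn taper for $d=1,2$.*

(c) *The following have $\kappa(c)=\infty$: the Gaussian taper in every dimension; the triangular taper for $d=1$; and the spherical and Gaspari–Cohn tapers for $d=3$.*

On a fixed set of sites with $\mathbf C\succ0$, the factor is finite. Part (c) says that it has no bound as the sites become denser and the domain larger.

### 4.2. The Gaspari–Cohn taper on a periodic domain

The Gaspari–Cohn function [9, Eq. (4.10)] is the normalized self-convolution of $(1-|s|)_+$ in $\mathbb R^3$. It vanishes for $|h|\ge2$. On a periodic cube its factor can be found exactly.

**Proposition 7.** *Let $N\ge4$ be an integer, and use the Gaspari–Cohn taper with $L=1$ and periodic distance on $(\mathbb R/N\mathbb Z)^3$. The supremum of $\kappa_o(\mathbf C)$ over all finite sets of sites is*

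$$
\frac{N^3}{\hat c(0)}=\frac{6N^3}{5\pi}.
$$

The proof shows that $\mathbf C\succeq\hat c(0)N^{-3}\mathbf{11}'$, so the same number bounds $T/V$ for arbitrary $\mathbf H$ and $\mathbf R$. For this taper, restricting to point observations does not improve the worst case at all.

## 5. Finite ensembles and covariance inflation

Let $x_1,\dots,x_n$ be independent $\mathcal N_q(0,\mathbf P)$ forecast deviations, independent of the true forecast error and the observation errors. As in [7], the mean is taken as known and $\hat{\mathbf P}=n^{-1}\sum_kx_kx_k'$. The filter uses

$$
\mathbf B=\rho\,\mathbf C\circ\hat{\mathbf P},
$$

where $\rho\ge1$ is an inflation factor [3]. The quantities in (1) are now random, and $T$ is the MSE given the ensemble.

**Proposition 8.** *Let $c$ be a regular taper function on $\mathbb R^d$. Suppose that no ball of radius $L$ contains more than $m$ sites, and that $n\ge2m+8$. For every $\mathbf P$ and every site $o$ there is a random variable $Y\ge0$ with*

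$$
\mathrm E\,Y^2\le M^2m/n,
$$

*where $M$ depends only on $c$ and $d$, such that almost surely the following hold for all networks and all $\rho\ge1$:*

(a) $T\le(\kappa_o(\mathbf C)+Y)\,V$;

(b) *if $\kappa_o(\mathbf C)=1$ and $\rho\ge1+Y$, then $T\le V$.*

The bound involves neither $q$ nor the conditioning, stationarity or correlation length of $\mathbf P$. Since it holds for all networks at once, the observations may be placed after the ensemble has been seen. Proposition 4 and the inequalities of Jensen and Chebyshev give the following consequence, in which $0/0$ is read as $0$.

**Corollary 9.** *For the exponential taper in dimension $d\le3$, under the assumptions of Proposition 8,*

$$
\mathrm E(T/V)\le1+M\sqrt{m/n}.
$$

*If $\rho=1+M\sqrt{m/(\alpha n)}$ with $0<\alpha<1$, then at any given site, with probability at least $1-\alpha$, we have $T\le V$ for all networks.*

The dependence on the local number of sites cannot be removed, for any taper.

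**Proposition 10.** *Let $\delta>0$, and suppose that $2n+8$ sites other than $o$ satisfy $c_{io}\ge1-\delta$. For $\mathbf P=\mathbf I$ and $\rho=1$, there is a non-random network with $\mathrm E(T/V)\ge1/(M_1\delta)$, where $M_1$ is an absolute constant.*

On a regular grid with $m$ sites per ball of radius $L$, the $2n+8$ sites nearest to $o$ lie within a distance of order $L(n/m)^{1/d}$. Hence $\delta\to0$ as $n/m\to0$, for every taper function. For regular tapers on such grids, an ensemble size of order $m$ is thus necessary and sufficient for bounded overconfidence.

## 6. Summary and discussion

For point observations with uncorrelated errors, the worst-case reliability of a tapered update is determined by the matrix inequality (2). Tapers that estimate covariances about equally well can differ completely in this respect. In three dimensions, with an infinite ensemble, the exponential taper never understates the error, and Wendland tapers understate it by at most a constant factor. The Gaspari–Cohn taper can understate it by a factor proportional to the volume of the domain.

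These are worst-case statements, and the extremal covariances need not resemble those of any particular model. The unbounded factor of the Gaspari–Cohn taper is also specific to its isotropic use in three dimensions. A product of horizontal and vertical Gaspari–Cohn functions is regular, by the proof of Corollary 6.

Several questions remain open. The bounds control individual variances in one update, and they do not propagate automatically through a forecast step. The exponential taper in dimensions four and five is not settled. Outside the class in Corollary 6(a), a gap remains between the two parts of Proposition 5. Finally, we have not evaluated $M$, and we do not claim that the rate $\sqrt{m/n}$ is optimal.

## Appendix

We begin with five lemmas and then prove the results of the text in order. Lemma 11 is the weighted identity behind all upper bounds. Lemma 12 treats the exponential taper. Lemmas 13 and 14 contain the Fourier analysis, and Lemma 15 records two facts about Gaussian matrices. Throughout, $e_o$ is the coordinate vector of site $o$, and we scale space so that $L=1$.

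**Lemma 11.** *Let $\mathbf B=\mathbf C\circ\mathbf Q$ with $\mathbf Q\succeq0$. For a network, put $\mathbf\Omega=\mathbf H'\mathbf R^{-1}\mathbf H$, which is diagonal, and let $w=(\mathbf I-\mathbf{KH})'e_o$ and $z=\mathbf Bw$. Then*

$$
w+\mathbf\Omega z=e_o,\qquad V=z_o,\qquad T=w'\mathbf Pw+z'\mathbf\Omega z,
$$

*and for every $a\in\mathbb R^q$,*

$$
a_oV=w'(\mathbf C_a\circ\mathbf Q)w+\sum_ia_i\Omega_{ii}z_i^2. \tag{5}
$$

**Proof.** The matrix $(\mathbf I-\mathbf{KH})\mathbf B$ is symmetric, so $z$ is its $o$th column and $V=z_o$. The standard identity $\mathbf K=(\mathbf I-\mathbf{KH})\mathbf{BH}'\mathbf R^{-1}$ gives $\mathbf K'e_o=\mathbf R^{-1}\mathbf Hz$. Hence $w=e_o-\mathbf\Omega z$ and $(\mathbf{KRK}')_{oo}=z'\mathbf\Omega z$.

Now multiply the $i$th equation of $w+\mathbf\Omega z=e_o$ by $a_iz_i$ and sum over $i$. Since $\sum_ia_iw_i(\mathbf Bw)_i=w'(\mathbf C_a\circ\mathbf Q)w$, this gives (5). $\square$

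**Lemma 12.** *On $\mathbb R^3$, let $r=|s|$, $g=e^{-r}$ and $f=1-g$. For real $\psi\in C_c^\infty(\mathbb R^3)$ we have $f\psi\in H^2(\mathbb R^3)$, and*

$$
\begin{aligned}
&\int\big((1-\Delta)\psi\big)^2-\int\big((1-\Delta)(f\psi)\big)^2\\
&\qquad=\int(1-f^2)(\Delta\psi)^2+4fg\Big(1+\frac1r\Big)|\nabla_{\!\perp}\psi|^2+g\psi^2,
\end{aligned}
$$

*where $|\nabla_{\!\perp}\psi|^2=|\nabla\psi|^2-(\partial_r\psi)^2$. In particular, the left side is nonnegative.*

**Proof.** Near the origin, $f=O(r)$, $\nabla f=O(1)$ and $\nabla^2f=O(1/r)$, so $f\psi\in H^2$. We integrate by parts outside a ball of radius $\varepsilon$. All boundary integrands are $O(1/\varepsilon)$, so the boundary terms vanish as $\varepsilon\to0$.

The three cross terms in the square of $\Delta(f\psi)=f\Delta\psi+2\nabla f\cdot\nabla\psi+\psi\Delta f$ are

$$
\begin{aligned}
4\int f\Delta\psi\,\nabla f\cdot\nabla\psi&=\int2(|\nabla f|^2+f\Delta f)|\nabla\psi|^2-4(\nabla f\cdot\nabla\psi)^2-4f\,\nabla^2f(\nabla\psi,\nabla\psi),\\
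2\int f\Delta f\,\psi\Delta\psi&=\int\Delta(f\Delta f)\psi^2-2f\Delta f\,|\nabla\psi|^2,\\
4\int\psi\Delta f\,\nabla f\cdot\nabla\psi&=-2\int\operatorname{div}(\Delta f\,\nabla f)\,\psi^2.
\end{aligned}
$$

Adding the three squares gives

$$
\int(\Delta(f\psi))^2=\int f^2(\Delta\psi)^2+2|\nabla f|^2|\nabla\psi|^2-4f\,\nabla^2f(\nabla\psi,\nabla\psi)+f(\Delta^2f)\psi^2.
$$

Also, $\int|\nabla(f\psi)|^2=\int f^2|\nabla\psi|^2-f(\Delta f)\psi^2$. Away from the origin we have $(1-\Delta)^2f=1$, $|\nabla f|=g$ and

$$
\nabla^2f(\nabla\psi,\nabla\psi)=-g(\partial_r\psi)^2+(g/r)|\nabla_{\!\perp}\psi|^2.
$$

Substitute these into $\int((1-\Delta)\chi)^2=\int\chi^2+2|\nabla\chi|^2+(\Delta\chi)^2$, for $\chi=\psi$ and $\chi=f\psi$. The difference is

$$
\int(1-f^2)(\Delta\psi)^2+2(1-f^2-g^2)|\nabla\psi|^2-4fg(\partial_r\psi)^2+\frac{4fg}r|\nabla_{\!\perp}\psi|^2+(1-f)\psi^2.
$$

Since $1-f^2-g^2=2fg$, the result follows. $\square$

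**Lemma 13.** *Let $G$ be $\mathbb R^d$ or a flat torus, and let $c$ be an integrable taper function on $G$. Suppose that $u:G\to\mathbb R$ restricts to a certificate on every finite set, and that $u(0)>0$. Then $u$ is continuous, $0<\int u\le\int|c|$, and for all frequencies $\omega,\eta$ of $G$,*

$$
\tfrac12\big(\hat c(\omega)+\hat c(\eta)\big)\,|\hat u(\omega-\eta)|\le\hat u(0)\sqrt{\hat c(\omega)\hat c(\eta)}. \tag{6}
$$

**Proof.** We have $0\le u\le1$, and the kernel $\Gamma(s,t)=c(s-t)(u(s)+u(t))/2$ is positive semidefinite. Its $2\times2$ minors give

$$
\big(\sqrt{u(s)}-\sqrt{u(t)}\big)^2\le(1-|c(s-t)|)\,(u(s)+u(t)).
$$

Hence $u$ is continuous. Integrating $\Gamma(s,t)-u(s)u(t)$ over $A\times A$, for a compact set $A$, gives $(\int_Au)^2\le\int|c|\int_Au$. Thus $0<\int u\le\int|c|$, and $\Gamma$ is integrable on $G\times G$.

It follows that

$$
\iint\Gamma(s,t)e^{-i\omega\cdot s+i\eta\cdot t}\,ds\,dt=\tfrac12\big(\hat c(\omega)+\hat c(\eta)\big)\,\hat u(\omega-\eta)
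$$

is a positive semidefinite kernel in $(\omega,\eta)$. Its $2\times2$ minors give (6). $\square$

**Lemma 14.** *Let $c$ be regular. Fix an even, smooth $\varphi\ge0$ supported in the open unit ball, with $\int\varphi=1$. There are a polynomial $a\ge1$, with $a(0)=1$ and $J=\int1/a<\infty$, and a constant $M_0$ with the following property. For any sites $s_i$ and real $\mu_i$, with $a_i=a(s_i)$,*

$$
\int a(t)\Big(\sum_i\mu_i\varphi(s_i-t)\Big)^2dt\le M_0\,\mu'\mathbf C_a\mu. \tag{7}
$$

**Proof.** Let $a(s)=\sum_{|\alpha|\le\ell}\gamma^{-2|\alpha|}s^{2\alpha}$, with $\gamma\ge1$ to be chosen. Since $2\ell>d$, we have $J<\infty$. Put

$$
F(\omega)=\sum_j\mu_je^{-i\omega\cdot s_j},\qquad N_\alpha^2=\gamma^{-2|\alpha|}\int\hat c\,|\partial^\alpha F|^2.
$$

By (4), the derivatives of $\hat c$ up to order $\ell$ are integrable. Fourier inversion and integration by parts therefore give

$$
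\begin{aligned}
(2\pi)^d\mu'\mathbf C_a\mu&=\sum_\alpha\gamma^{-2|\alpha|}(-1)^{|\alpha|}\int\hat cF\,\overline{\partial^{2\alpha}F}\\
&=\sum_\alpha\gamma^{-2|\alpha|}\int\partial^\alpha(\hat cF)\,\overline{\partial^\alpha F}.
\end{aligned}
$$

Expand $\partial^\alpha(\hat cF)$ by Leibniz's rule. The terms in which no derivative falls on $\hat c$ sum to $\sum_\alpha N_\alpha^2$. By (4) and the Cauchy–Schwarz inequality, each remaining term has modulus at most $\binom\alpha\beta b\gamma^{-1}N_\alpha N_\beta$, for some $\beta<\alpha$. We may thus fix $\gamma$, depending only on $b$ and $d$, so that

$$
(2\pi)^d\mu'\mathbf C_a\mu\ge\tfrac12\sum_\alpha N_\alpha^2.
$$

By Plancherel's theorem, the left side of (7) is $(2\pi)^{-d}\sum_\alpha\gamma^{-2|\alpha|}\int|\partial^\alpha(\hat\varphi F)|^2$. Since $\hat\varphi$ is a Schwartz function, the lower bound in (4) shows that each $|\partial^\beta\hat\varphi|^2$ is at most a constant times $\hat c$. The left side of (7) is therefore at most a constant times $\sum_\alpha N_\alpha^2$. $\square$

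**Lemma 15.** *Let $\mathbf G$ be a $p\times n$ matrix of independent standard normal variables, and let $\mathbf W=\mathbf{GG}'/n$. There is an absolute constant $M_2$ such that*

$$
\mathrm E\|\mathbf W-\mathbf I\|^4\le M_2(p/n)^2\ \text{ if }n\ge p,\qquad
\mathrm E\,\lambda_{\min}(\mathbf W)^{-4}\le M_2\ \text{ if }n\ge2p+8.
$$

**Proof.** By [5, Theorem II.13], all singular values of $\mathbf G$ lie within $\sqrt p+t$ of $\sqrt n$, with probability at least $1-2e^{-t^2/2}$. Integrating this tail gives the first bound.

For $n\ge p\ge2$, [10, Proposition A.3] gives

$$
\Pr\big(\lambda_{\min}(\mathbf W)^{-1/2}\ge t\big)\le\Big(\frac{en}{(n-p+1)t}\Big)^{n-p+1}.
$$

When $n\ge2p$ and $n\ge p+8$, this is at most $(2e/t)^9$ for $t\ge2e$, which gives the second bound. For $p=1$, adjoin a row to $\mathbf G$. $\square$

**Proof of Proposition 1.** *Upper bound.* Let $u$ be a certificate with $u_o>0$. If $u_j=0$, then the $j$th diagonal entry of $\mathbf C_u-uu'$ vanishes, and so does its $j$th row. Hence $c_{ij}=0$ whenever $u_i>0=u_j$. The matrix $\mathbf B$ is then block diagonal, and $w=(\mathbf I+\mathbf{\Omega B})^{-1}e_o$ and $z$ vanish where $u$ does. We may therefore assume that all $u_i>0$.

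Put $a_i=1/u_i\ge1$. After congruence by $\operatorname{diag}(a_i)$, condition (2) reads

$$
\mathbf C_a\succeq\mathbf{11}'. \tag{8}
$$

By the Schur product theorem, $\mathbf C_a\circ\mathbf P\succeq\mathbf P$. Equation (5) now gives $a_oV\ge w'\mathbf Pw+z'\mathbf\Omega z=T$. Thus $\kappa_o\le1/u_o$.

*Lower bound for $\mathbf C\succ0$.* Let $a^*$ be the infimum of $a_o$ subject to (8). The diagonal of (8) forces $a_i\ge1$, and a large constant vector is strictly feasible. By strong duality for semidefinite programs [19, Theorem 3.1], there is a matrix $\mathbf X\succeq0$ with

$$
(\mathbf C\circ\mathbf X)\mathbf 1=e_o,\qquad\mathbf 1'\mathbf X\mathbf 1=a^*.
$$

Take $\mathbf P=\mathbf X$, and discard the sites with $X_{jj}=0$. These have zero rows and do not include $o$. Then $\mathbf B=\mathbf C\circ\mathbf X$ is positive definite and $\mathbf B^{-1}e_o=\mathbf 1$.

Observe every remaining site other than $o$ with error variance $1/t$, and let $t\to\infty$. Then

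$$
z=(\mathbf B^{-1}+\mathbf\Omega)^{-1}e_o\to e_o/(\mathbf B^{-1})_{oo}=e_o,\qquad w=\mathbf B^{-1}z\to\mathbf 1.
$$

Hence $V\to1$ and $\liminf T\ge\mathbf 1'\mathbf X\mathbf 1$, so that $\kappa_o\ge a^*$. The reciprocals of feasible vectors are certificates. By compactness, some certificate has $u_o\ge1/a^*\ge1/\kappa_o$.

*Lower bound for singular $\mathbf C$.* Put $\mathbf C^\varepsilon=(1-\varepsilon)\mathbf C+\varepsilon\mathbf I$ and $\mathbf P^\varepsilon=(1-\varepsilon)\mathbf P+\varepsilon\operatorname{diag}(\mathbf P)$. Then $\mathbf C^\varepsilon\circ\mathbf P=\mathbf C\circ\mathbf P^\varepsilon$ and $\mathbf P\preceq\mathbf P^\varepsilon/(1-\varepsilon)$. It follows that $\kappa_o(\mathbf C^\varepsilon)\le\kappa_o(\mathbf C)/(1-\varepsilon)$. Any limit point of optimal certificates for $\mathbf C^\varepsilon$, as $\varepsilon\to0$, is a certificate for $\mathbf C$ with $u_o\ge1/\kappa_o(\mathbf C)$. $\square$

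**Proof of Proposition 2.** If $u$ is a certificate with $u_o=1$, then row $o$ of $\mathbf C_u-uu'$ vanishes. This forces $u_j=c_{jo}/(2-c_{jo})$.

For this $u$, congruence by $\operatorname{diag}(2-c_{io})$ turns $\mathbf C_u-uu'$ into $\mathbf\Gamma-vv'$. Here $v_i=c_{io}$ and

$$
\mathbf\Gamma=\mathbf C-\mathbf{DCD},\qquad\Gamma_{ij}=c_{ij}(c_{io}+c_{jo}-c_{io}c_{jo}). \tag{9}
$$

Since $\Gamma_{oo}=1$ and $\mathbf\Gamma e_o=v$, the matrix $\mathbf\Gamma-vv'$ is a Schur complement of $\mathbf\Gamma$, bordered by zeros. It is positive semidefinite exactly when $\mathbf\Gamma$ is. $\square$

**Proof of Corollary 3.** (a) By Schoenberg's theorem, $c_{ij}=\int_0^\infty e^{-t}e^{-tg_{ij}}\,dt$ is a taper, and the matrix $(g_{io}+g_{jo}-g_{ij})$ is positive semidefinite. In the notation of (9),

$$
(\mathbf\Gamma-vv')_{ij}=v_iv_j\,c_{ij}\,(g_{io}+g_{jo}-g_{ij}).
$$

This matrix is positive semidefinite by the Schur product theorem.

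(b) Here $\Gamma_{jj}=0$ and $\Gamma_{ij}=c_{ij}c_{io}\ne0$, so (3) fails. For a compactly supported taper function, move away from $s_o$ along a ray in small equal steps. Let $j$ be the first point with $c_{oj}=0$, and let $i$ be the point before it. $\square$

**Proof of Proposition 4.** For the first claim it suffices to take $d=3$ and $s_o=0$. The spectral density is $8\pi(1+|\omega|^2)^{-2}$. The reproducing kernel Hilbert space of $c$ is therefore $H^2(\mathbb R^3)$, with $\|\psi\|^2=(8\pi)^{-1}\int((1-\Delta)\psi)^2$, and

$$
\mu'\mathbf C\mu=\sup_{\psi\ne0}\Big(\sum_i\mu_i\psi(s_i)\Big)^2\Big/\|\psi\|^2.
$$

By density, the supremum may be restricted to $C_c^\infty$. For such $\psi$, Lemma 12 gives

$$
\Big(\sum_i\mu_if(s_i)\psi(s_i)\Big)^2\le\mu'\mathbf C\mu\,\|f\psi\|^2\le\mu'\mathbf C\mu\,\|\psi\|^2.
$$

Taking the supremum over $\psi$ yields $\mu'\mathbf{DCD}\mu\le\mu'\mathbf C\mu$, which is (3).

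Now let $d\ge6$ and suppose that $\kappa(c)=1$. In (9), put $s_o=\tau\xi$ for a unit vector $\xi$, multiply by $e^\tau$, and let $\tau\to\infty$. The kernel $c(s-t)(e^{\xi\cdot s}+e^{\xi\cdot t})$ is then positive semidefinite. Hence $c(h)\cosh(\xi\cdot h/2)$ is a positive definite function.

Its Fourier transform at $\omega=\theta\xi$ is a positive multiple of $\operatorname{Re}\,(3/4+\theta^2+i\theta)^{-(d+1)/2}$. The argument of $3/4+\theta^2+i\theta$ takes every value in $[0,\pi/6]$. Since $(d+1)\pi/12>\pi/2$, the transform is negative somewhere, a contradiction. $\square$

**Proof of Proposition 5.** (a) For a finite set $A\ni0$, consider the functions $u\in[0,1]^{\mathbb R^d}$ that restrict to a certificate on $A$ and satisfy $u(0)\ge1/\kappa(c)$. They form a closed set, which is non-empty by Proposition 1. A restriction of a certificate is a certificate, so these sets have the finite intersection property. By Tychonoff's theorem they have a common element $u$, and Lemma 13 applies to it.

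We have $|\hat u(\zeta)|/\hat u(0)\to1$ as $\zeta\to0$. By (6), the zero set of $\hat c$ is therefore open. It is also closed and is not all of $\mathbb R^d$, so it is empty. For small $|\omega-\eta|$, (6) now reads

$$
\cosh\Big(\frac{\log\hat c(\omega)-\log\hat c(\eta)}2\Big)\le\frac{\hat u(0)}{|\hat u(\omega-\eta)|}.
$$

This proves uniform continuity.

(b) Put $s_o=0$. By the Cauchy–Schwarz inequality and Lemma 14,

$$
\Big(\sum_i\mu_i\Big)^2=\Big(\int\sum_i\mu_i\varphi(s_i-t)\,dt\Big)^2\le JM_0\,\mu'\mathbf C_a\mu.
$$

Thus $JM_0a$ satisfies (8), and $\kappa(c)\le JM_0$. $\square$

**Proof of Corollary 6.** (a) If $\kappa(c)<\infty$, Proposition 5(a) shows that $\hat c(\omega)$ is comparable to its average over the ball of radius $r$ around $\omega$.

Conversely, suppose that $\hat c\asymp(1+|\omega|)^{-\nu}$. Choose $\chi\in C_c^\infty$ equal to one on the support of $c$. Since $h^\alpha c=(h^\alpha\chi)c$, each $\partial^\alpha\hat c$ is the convolution of $\hat c$ with a Schwartz function. It is therefore $O((1+|\omega|)^{-\nu})$, and (4) holds.

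(b) A Matérn spectral density is a multiple of a negative power of $1+|\omega|^2$, and so satisfies (4). For $\phi_{d,k}$ with $k\ge1$, we have $\hat c\asymp(1+|\omega|)^{-d-2k-1}$ by [20, Theorem 10.35], and (a) applies.

For the Gaspari–Cohn function in $\mathbb R^3$, a direct computation gives

$$
\hat c(\omega)=\frac{15}{2\pi}\Big(4\pi\,\frac{2-2\cos k-k\sin k}{k^4}\Big)^2,\qquad k=|\omega|. \tag{10}
$$

This is $O((1+k)^{-6})$. It is at least a constant times $k^{-6}$ when $k$ is large and $|\sin k|\ge1/2$.

For $d=1,2$, the spectral density of the restriction to $\mathbb R^d$ is a multiple of $\int_{\mathbb R^{3-d}}\hat c(\omega,\tau)\,d\tau$. It is continuous, positive and $O((1+|\omega|)^{-3-d})$. On the shell $|\omega|\le|\tau|\le2|\omega|$, the derivative of $k=(|\omega|^2+|\tau|^2)^{1/2}$ with respect to $|\tau|$ lies in $[1/\sqrt2,1]$. For large $|\omega|$, a fixed fraction of the shell therefore has $|\sin k|\ge1/2$. This gives the matching lower bound, and (a) applies.

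(c) For the Gaussian taper, $\log\hat c$ is quadratic and so is not uniformly continuous. The triangular and spherical tapers are self-convolutions of the indicators of an interval and a ball, whose transforms have zeros. The density (10) vanishes at $k=2\pi$. In each case Proposition 5(a) gives $\kappa(c)=\infty$. $\square$

**Proof of Proposition 7.** Since $N\ge4$, the taper is the periodization of $c$. Its Fourier coefficients are given by (10) at $\omega\in(2\pi/N)\mathbb Z^3$, and $\hat c(0)=5\pi/6$. Removing the constant Fourier mode shows that $\mathbf C\succeq\hat c(0)N^{-3}\mathbf{11}'$. Thus the constant $\hat c(0)/N^3$ is a certificate, and the supremum $\kappa$ is at most $N^3/\hat c(0)$.

As in the proof of Proposition 5(a), there is a function $u$ on the torus that satisfies the assumptions of Lemma 13 and has $u(0)\ge1/\kappa$. We show that it is constant.

The numerator in (10) factors as $2\sin(k/2)\,\big(2\sin(k/2)-k\cos(k/2)\big)$. Its positive zeros are the multiples of $2\pi$ and the solutions of $\tan(k/2)=k/2$. The latter lie below the odd multiples of $\pi$, at distances tending to zero.

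Let $\zeta\ne0$ be a frequency of the torus. Choose a coordinate vector $\xi$ that is not parallel to $\zeta$, and put $\omega_j=2\pi j\xi$ for integers $j\ge1$. Each $\omega_j$ is a frequency of the torus, and $\hat c(\omega_j)=0$. Moreover,

$$
|\omega_j+\zeta|=2\pi j+\zeta\cdot\xi+\delta_j,\qquad\delta_j>0,\quad\delta_j\to0.
$$

For large $j$, this number either stays away from $\pi\mathbb Z$ or lies slightly above a multiple of $\pi$. In both cases $\hat c(\omega_j+\zeta)>0$. Applying (6) to $\omega_j+\zeta$ and $\omega_j$ gives $\hat u(\zeta)=0$.

Hence $u$ is constant. Since $c\ge0$, Lemma 13 gives $N^3u(0)\le\hat c(0)$, and so $\kappa\ge N^3/\hat c(0)$. $\square$

**Proof of Proposition 8.** Put $s_o=0$, and take $a,\varphi,J,M_0$ from Lemma 14. Write $\|v\|_{\mathbf Q}^2=v'\mathbf Qv$. Let $w,z$ be as in Lemma 11 with $\mathbf Q=\rho\hat{\mathbf P}$, and set

$$
S=w'(\mathbf C\circ\hat{\mathbf P})w.
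$$

Taking constant weights in (5) gives $V=\rho S+z'\mathbf\Omega z$.

*Step 1: a weighted bound on $w$.* Apply (5) with $a_i=a(s_i)$. Since $a_i\ge1=a_o$, we obtain $w'(\mathbf C_a\circ\hat{\mathbf P})w\le S$.

For $t\in\mathbb R^d$, let $w_t$ be the vector with entries $w_i\varphi(s_i-t)$, so that $w=\int w_t\,dt$. Apply (7) with $\mu=w\circ x_k$ and average over $k$. This gives

$$
\int a(t)\|w_t\|_{\hat{\mathbf P}}^2\,dt\le M_0\,w'(\mathbf C_a\circ\hat{\mathbf P})w\le M_0S. \tag{11}
$$

*Step 2: local sampling errors.* Let $A_t$ be the set of sites in the unit ball around $t$. Define

$$
\lambda_t=\inf_{\operatorname{supp}v\subset A_t}\frac{v'\hat{\mathbf P}v}{v'\mathbf Pv},\qquad
\varepsilon_{tt'}=\sup_{\operatorname{supp}v\subset A_t\cup A_{t'}}\frac{|v'(\hat{\mathbf P}-\mathbf P)v|}{v'\mathbf Pv},
$$

where only vectors with $v'\mathbf Pv>0$ are used. If there are none, put $\lambda_t=1$ or $\varepsilon_{tt'}=0$, respectively. Almost surely, all $x_k$ lie in the range of $\mathbf P$, so null vectors of $\mathbf P$ play no role.

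After whitening, $\lambda_t$ is distributed as $\lambda_{\min}(\mathbf W)$ in Lemma 15 with $p\le m$. Likewise, $\varepsilon_{tt'}$ is distributed as $\|\mathbf W-\mathbf I\|$ with $p\le2m$. Hölder's inequality gives

$$
\mathrm E\frac{\varepsilon_{tt'}^2}{\lambda_t\lambda_{t'}}\le2M_2\,\frac mn.
$$

Define $Y\ge0$ by

$$
Y^2=M_0^2\iint\frac{\varepsilon_{tt'}^2}{\lambda_t\lambda_{t'}\,a(t)a(t')}\,dt\,dt'.
$$

This variable depends on neither the network nor $\rho$, and $\mathrm EY^2\le2M_2M_0^2J^2m/n$.

*Step 3: conclusion.* By the definitions in Step 2,

$$
|w_t'(\mathbf P-\hat{\mathbf P})w_{t'}|\le\varepsilon_{tt'}\|w_t\|_{\mathbf P}\|w_{t'}\|_{\mathbf P}\le\frac{\varepsilon_{tt'}}{\sqrt{\lambda_t\lambda_{t'}}}\|w_t\|_{\hat{\mathbf P}}\|w_{t'}\|_{\hat{\mathbf P}}.
$$

Integrate over $(t,t')$, and use the Cauchy–Schwarz inequality and (11). This yields

$$
|w'(\mathbf P-\hat{\mathbf P})w|\le YS. \tag{12}
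$$

The definition of $\kappa_o$, applied to the covariance matrix $\rho\hat{\mathbf P}$, gives

$$
\rho\,w'\hat{\mathbf P}w+z'\mathbf\Omega z\le\kappa_oV. \tag{13}
$$

Since $\rho\ge1$ and $S\le V$, (12) and (13) imply $T\le(\kappa_o+Y)V$. This is (a).

If $\kappa_o=1$, then (13) says that $w'\hat{\mathbf P}w\le S$. By (12), $T\le(1+Y)S+z'\mathbf\Omega z$, which is at most $V$ when $\rho\ge1+Y$. This is (b). $\square$

**Proof of Proposition 10.** Observe the $2n+8$ sites with error variance $\delta$. Since $o$ is not observed, $w_o=1$ and $T\ge|w|^2\ge1$.

Let $X_i\in\mathbb R^n$ contain the ensemble values at site $i$. Let $\mathbf X$ be the $n\times(2n+8)$ matrix whose columns are the $X_i$ at the observed sites, and put

$$
v=-\mathbf X'(\mathbf{XX}')^{-1}X_o,\qquad\text{so that }X_o+\mathbf Xv=0.
$$

Write $c_{ij}=\xi_i\cdot\xi_j$ with unit vectors $\xi_i$. At the observed sites, $|\xi_i-\xi_o|^2\le2\delta$.

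The gain minimizes the error variance computed under $\mathbf B$. Comparing it with the weights $-v$ gives

$$
\begin{aligned}
V&\le\frac1n\Big|\xi_o\otimes X_o+\sum_iv_i\,\xi_i\otimes X_i\Big|^2+\delta|v|^2\\
&=\frac1n\Big|\sum_iv_i(\xi_i-\xi_o)\otimes X_i\Big|^2+\delta|v|^2
\le\delta\Big(\frac{2\|\mathbf X\|^2}n+1\Big)|v|^2.
\end{aligned}
$$

Now $|v|^2\le|X_o|^2/\lambda_{\min}(\mathbf{XX}')$, where $X_o$ is independent of $\mathbf X$ and $\mathrm E|X_o|^2=n$. Lemma 15, applied to $\mathbf X$, and the Cauchy–Schwarz inequality give $\mathrm EV\le M_1\delta$ for an absolute constant $M_1$. By Jensen's inequality, $\mathrm E(T/V)\ge1/\mathrm EV\ge1/(M_1\delta)$. $\square$
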